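\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WH}{\mathrm{WH}}
\newcommand{\PB}{\mathrm{PB}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Price of Lexical Priority in Counterfactual Policy Optimization: A Sharp Factor of Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner who changes treatments under a limit on worst-case counterfactual harm would like to rank patient groups by a priority score and move them in that order. Scauda, Freidling and Zhao showed that this is optimal when harm is subadditive and one treatment stochastically dominates all others. We determine what it costs without these assumptions. For any number of treatments, any outcome distributions and any monotone measure of harm, a priority rule computed from two-arm bounds attains the optimal welfare with at most four times the harm budget. The constant four is best possible. With $m$ endpoints, the best constant lies between $(1+\sqrt m)^2$ and $4m$ and is asymptotic to $m$. The upper bounds come from a single joint law of the potential outcomes that is approximately least favourable for every policy and every harm measure at once. We also show that the exact optimum is NP-hard to compute with one endpoint, and NP-hard to approximate within any constant with many binary endpoints.
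\end{abstract}

\section{Introduction}

A change of treatment that helps a population can still injure some of its members. Trials do not reveal how many, because they identify the distribution of each potential outcome but not the dependence between them. A cautious planner therefore limits harm under the least favourable dependence \citep{kallus,mueller,benmichael}.

\citet{sfz} formulated this problem for transitions between many treatments and found a simple solution. Groups are ranked by their ratio of gain to worst-case harm, and are moved in that order to the best treatment. The rule needs only two-arm calculations and is easy to explain. Its optimality, however, is proved under three restrictions. The best treatment must stochastically dominate all others, which already fails for Gaussian outcomes with unequal variances. Harm must be subadditive, so a large loss cannot count disproportionately. Finally, the outcome must be scalar; the authors list multidimensional safety outcomes among the limitations of their framework.

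Without these restrictions the problem changes in kind. The worst cases for different pairs of treatments may be incompatible, so a planner can lower the worst-case harm by spreading a group over several destinations. The constraint becomes a multi-marginal transport problem, and it is not evident that priority rules remain useful as the number of treatments grows. This article shows that they do, and determines exactly how much they can lose.

\subsection{Preview of the mathematical results}

Let $X$ be the covariates and let $Z$ be the current treatment, drawn from a baseline policy $d(z\mid x)$ on a finite set $\mathcal Z$ of arms. A \emph{transition} $\kappa(a\mid z,x)$ generates the new treatment $Z'$. Each potential outcome $Y(z)=(Y_1(z),\dots,Y_m(z))$ has $m\geq1$ real endpoints, and welfare is the mean of the first. We assume:
\begin{description}
\item[A1] $(Z,Z')$ is independent of $(Y(z):z\in\mathcal Z)$ given $X$.
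\item[A2] The law $\gamma_z(x)$ of the vector $Y(z)$ given $X=x$ is known, and $\E|Y_1(z)|<\infty$. The joint law may be any member of the Fr\'echet class $\Gamma_{\mathrm F}(x)$ of laws with these marginals.
\item[A3] The harm of passing from $y$ to $y'$ is $c(y,y')=\sum_{j=1}^m\ell_j(y_j-y'_j)$, where each \emph{loss} $\ell_j$ is nondecreasing and vanishes on $(-\infty,0]$.
\item[A4] The two-arm bounds
\[
H(z,a,x)=\sup_{\gamma\in\Gamma_{\mathrm F}(x)}\E_\gamma\, c(Y(z),Y(a))
\]
satisfy $\E H(z,a,X)<\infty$.
\end{description}
For $m=1$ this is the model of \citet{sfz}, with their harm function $h(y)=\ell_1(-y)$. Their subadditivity condition implies our monotonicity condition.

Write $\Delta(z,a,x)=\E\{Y_1(a)-Y_1(z)\mid X=x\}$ for the gain of the \emph{switch} $z\to a$, and $\pi(z,a,x)=d(z\mid x)\kappa(a\mid z,x)$ for its \emph{flow}. The gain and worst-case harm of $\kappa$ are
\[
G(\kappa)=\E\sum_{z,a}\pi(z,a,X)\Delta(z,a,X),\qquad
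\WH(\kappa)=\E\sup_{\gamma\in\Gamma_{\mathrm F}(X)}\sum_{z,a}\pi(z,a,X)\,\E_\gamma\, c(Y(z),Y(a)).
\]
For a budget $B>0$, the planner's problem is
\begin{equation}\label{eq:opt}
G^*(B)=\sup\{G(\kappa):\WH(\kappa)\leq B\}.
\end{equation}
A \emph{priority rule} fixes a price $\lambda$ for harm and sends each group $(z,x)$ to an arm maximizing $\Delta-\lambda H$. Groups then move in the order of their best gain-to-harm ratio. Definition~\ref{def:priority} specifies how ties are treated.

\begin{definition}
The \emph{price of priority} $\rho_m$ is the infimum of all $\rho$ with the following property: in every problem with $m$ endpoints and for every $B>0$, some priority rule $\kappa$ has $G(\kappa)\geq G^*(B)$ and $\WH(\kappa)\leq\rho B$.
\end{definition}

\begin{theorem}\label{thm:main}
With a scalar outcome, $\rho_1=4$. In general,
\[
(1+\sqrt m)^2\leq\rho_m\leq 4m\qquad\text{and}\qquad \lim_{m\to\infty}\rho_m/m=1 .
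\]
\end{theorem}

Thus the price stays bounded however many treatments there are, and it grows linearly with the number of endpoints. The lower bound also holds for all transitions that offer each group at most one new treatment. The theorem therefore measures the largest possible value of diversification.

A small example shows where that value comes from. Take three arms, each with three equally likely outcomes, and count only the part of a fall that exceeds $20$, so that $\ell_1(t)=(t-20)_+$.
\begin{center}
\begin{tabular}{crrrcc}
\toprule
Arm & Low & Middle & High & Mean & Baseline share\\
\midrule
0 & $-10$ & 0 & 10 & 0 & 0.6\\
1 & $-11$ & 3 & 9 & $1/3$ & 0.4\\
2 & $-12$ & 6 & 8 & $2/3$ & 0\\
\bottomrule
\end{tabular}
\end{center}
Every upward switch has $H=\Delta$. With one destination per group, a gain of $0.4$ costs a worst-case harm of at least $0.4$. Now put flows $0.4$, $0.2$ and $0.4$ on $0\to1$, $0\to2$ and $1\to2$. The gain is again $0.4$. Since arm $1$ cannot be both low and high, the flow-weighted harm is at most $0.4\,(\one\{\text{arm 0 high}\}+\one\{\text{arm 2 low}\})$. The worst-case harm is thus at most $4/15$, a saving of one third.

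\subsection{Related work and contributions}

The closest result is Theorem~3 of \citet{sfz}, described above. Harm-aware rules for two treatments are studied by \citet{benmichael} and \citet{jin}, among others; with two treatments there is nothing to diversify over. Allocation by a price on a linear cost is the classical solution of the relaxed multiple-choice knapsack problem \citep{sinha}, and is used for multi-armed treatments by \citet{sverdrup}. The difficulty in \eqref{eq:opt} is that $\WH$ is not linear.

Two-arm bounds go back to \citet{tchen}, \citet{makarov} and \citet{ruschendorf}. \citet{gao} apply multi-marginal transport to causal bounds, and \citet{altschuler} show that it is NP-hard for general pairwise costs. Their result does not settle the complexity of \eqref{eq:opt}, where all pairs share one monotone loss and the planner chooses the weights. Couplings that are nearly optimal for all pairs at once are studied by \citet{angel} and \citet{li}, with the different aim of keeping the variables close. \citet{delage} examine when randomization helps under ambiguity.

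To our knowledge, no guarantee for priority rules independent of the number of arms has been published for general harm without dominance. The upper bound $4$ has a short proof, which combines Makarov's argument with a random cut. Most of the work lies in its sharpness and in the asymptotic constant for many endpoints. The lower bound borrows two ideas from combinatorics: acyclic digraphs whose cuts resemble those of a random digraph \citep{alon}, and the anticommuting signing of the hypercube used by \citet{huang}.

\subsection{Paper outline}

Section~\ref{sec:lex} defines priority rules. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds in Theorem~\ref{thm:main}. Section~\ref{sec:hard} treats computation, and Section~\ref{sec:disc} discusses what remains open. The longer technical proofs are in the Appendix.

\section{Pairwise bounds and lexical ordering}\label{sec:lex}

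Charging each switch its own worst case gives the \emph{pairwise bound}
\[
\PB(\kappa)=\E\sum_{z,a}\pi(z,a,X)H(z,a,X)\ \geq\ \WH(\kappa),
\]
which is linear in $\kappa$. Fix an ordering of $\mathcal Z$. Among the maximizers of $a\mapsto\Delta(z,a,x)-\lambda H(z,a,x)$, let $a^-_\lambda(z,x)$ have the smallest $H$ and $a^+_\lambda(z,x)$ the largest. Resolve remaining ties in favour of staying, and then by the ordering.

\begin{definition}\label{def:priority}
A \emph{priority rule} has parameters $\lambda\geq0$, $z_0\in\mathcal Z$ and $\alpha\in[0,1]$. It sends the group $(z,x)$ to $a^+_\lambda$ if $z<z_0$ and to $a^-_\lambda$ if $z>z_0$. If $z=z_0$, it chooses $a^+_\lambda$ with probability $\alpha$ and $a^-_\lambda$ otherwise.
\end{definition}

Such a rule is lexical. Its score is
\[
\Lambda(z,x)=\max_{a:\,\Delta(z,a,x)>0}\ \Delta(z,a,x)/H(z,a,x)\in[0,\infty],
\]
with $\max\emptyset=0$. A group moves if $\Lambda>\lambda$ and stays if $\Lambda<\lambda$. In the scalar case, a stochastically dominant arm has both the largest $\Delta$ and the smallest $H$ among the possible destinations. Up to ties, the rule is then the lexical leapfrogging rule of \citet{sfz}.

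\begin{lemma}\label{lem:knapsack}
For every $B>0$, some priority rule $\kappa_B$ maximizes $G$ subject to $\PB\leq B$.
\end{lemma}

\begin{proof}
This is the usual Lagrangian argument. The function $\Phi(\lambda)=\E\max_a\{\Delta(Z,a,X)-\lambda H(Z,a,X)\}$ is nonnegative, continuous and convex. By dominated convergence, its right and left derivatives are $-\PB(a_\lambda^-)$ and $-\PB(a_\lambda^+)$. Let $\lambda\geq0$ minimize $\Phi(\lambda)+\lambda B$. Then $\PB(a^-_\lambda)\leq B$. If $\lambda=0$, take $\kappa_B=a_0^-$. Otherwise $\PB(a^+_\lambda)\geq B$, and $(z_0,\alpha)$ can be chosen so that $\PB(\kappa_B)=B$. In both cases every feasible $\kappa$ satisfies $G(\kappa)\leq\Phi(\lambda)+\lambda B=G(\kappa_B)$.
\end{proof}

\section{Arbitrary marginals and random reflection}\label{sec:upper}

We now show that the pairwise bound is never far from the truth. All constructions take place at a fixed value of $X$, which we suppress.

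\begin{theorem}\label{thm:coupling}
Let $\rho=4m$. There is a joint law $\gamma^\circ\in\Gamma_{\mathrm F}$, depending only on the marginals, such that for all losses satisfying A3,
\[
\E_{\gamma^\circ}\,c(Y(z),Y(a))\geq H(z,a)/\rho\qquad\text{for all }z,a .
\]
If $0<\eta<1/6$ and $m\geq2^{11}\eta^{-14}$, the same holds with $\rho=m/(1-6\eta)$.
\end{theorem}

The proof rests on the following form of Makarov's argument.

\begin{lemma}\label{lem:ranks}
Let $(u,v)$ be a random point of $(0,1)^2$ with $\P(u+v<p)\geq p/\rho$ for all $p\in(0,1]$. Let $u'$ and $v'$ be uniform on $(0,1)$, with any dependence. Then $\E\,\varphi(u,v)\geq\E\,\varphi(u',v')/\rho$ for every measurable $\varphi\geq0$ that is nonincreasing in both arguments.
\end{lemma}

\begin{proof}
Fix $t\geq0$, and put $D=\{\varphi>t\}$ and $p=\P\{(u',v')\in D\}$. If $(u_0,v_0)\notin D$, then every point of $D$ has first coordinate below $u_0$ or second coordinate below $v_0$. Hence $p\leq u_0+v_0$. So $D$ contains all points with coordinate sum below $p$, and $\P\{(u,v)\in D\}\geq p/\rho$. Integrate over $t$.
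\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
Write $Y_j(z)=Q_{z,j}(U_j(z))$, where $Q_{z,j}$ is a quantile function and $U(z)$ follows a copula $C_z$ of $\gamma_z$. The function $\varphi(u,v)=\ell_j\{Q_{z,j}(1-u)-Q_{a,j}(v)\}$ is nonincreasing in both arguments. By Lemma~\ref{lem:ranks}, it suffices to couple the $C_z$ so that
\begin{equation}\label{eq:target}
\P\{1-U_j(z)+U_j(a)<p\}\geq p/\rho\qquad\text{for all }j,\ z\neq a,\ p\in(0,1].
\end{equation}

Draw a uniform endpoint $J$, a uniform $U\in(0,1)$ and a fair coin for each arm, all independently. Set $U_J(z)=U$ if the coin of $z$ shows heads, and $U_J(z)=1-U$ otherwise. Draw the other coordinates from $C_z$ given $U_J(z)$. We call this \emph{random reflection}. With probability $1/(2m)$, we have $J=j$ and the coins of $z$ and $a$ differ. On that event $1-U_j(z)=U_j(a)$ is uniform, so the sum is below $p$ with probability $p/2$. This proves \eqref{eq:target} with $\rho=4m$. The coupling for large $m$ is constructed in Appendix~\ref{app:upper}.
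\end{proof}

\begin{corollary}\label{cor:upper}
With $\rho$ as in Theorem~\ref{thm:coupling}, every transition satisfies
\begin{equation}\label{eq:sandwich}
\WH(\kappa)\leq\PB(\kappa)\leq\rho\,\WH(\kappa).
\end{equation}
The rule $\kappa_{\rho B}$ has gain at least $G^*(B)$ and worst-case harm at most $\rho B$. The rule $\kappa_B$ respects the budget $B$ and has gain at least $G^*(B)/\rho$.
\end{corollary}

\begin{proof}
Evaluating harm under $\gamma^\circ$ gives \eqref{eq:sandwich}. If $\WH(\kappa)\leq B$, then $\PB(\kappa)\leq\rho B$, so $G(\kappa)\leq G(\kappa_{\rho B})$. Dividing all switching probabilities of $\kappa$ by $\rho$ shows that $G(\kappa)/\rho\leq G(\kappa_B)$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:sandwich} does not involve welfare and holds for every transition. It therefore also applies when efficacy and safety are different outcomes, and when there are resource, fairness or subgroup constraints. Replacing every harm constraint by its linear pairwise version gives a safe transition. That transition is at least as good as any that meets the other constraints with all harm budgets divided by $\rho$.
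\end{remark}

Each of two natural shape restrictions saves a factor of two.

\begin{prop}\label{prop:shape}
Let $m=1$. Over problems with a subadditive loss, the price of priority is at most $2$. Over problems with a convex loss, it is exactly $2$.
\end{prop}

The proof is in Appendix~\ref{app:shape}.

\section{Diversification and a matching lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $m\geq1$ and $0<\rho<(1+\sqrt m)^2$. There are a problem without covariates, with finitely supported outcomes, and a budget $B>0$ for which the following holds. If $\kappa'$ is a priority rule, or offers each group at most one new treatment, then $G(\kappa')\geq G^*(B)$ implies $\WH(\kappa')>\rho B$.
\end{theorem}

Together with Corollary~\ref{cor:upper}, this proves Theorem~\ref{thm:main}. It is not enough to find one transition for which \eqref{eq:sandwich} is tight, because a priority rule could use other switches. We need an example in which no single switch is a bargain.

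\begin{lemma}\label{lem:certificate}
Consider a problem without covariates, with finite supports and a uniform baseline. Suppose that $H(z,a)\geq\Delta(z,a)$ for all $z,a$, and that some $\kappa$ has $G(\kappa)>\rho\,\WH(\kappa)$. Then the conclusion of Theorem~\ref{thm:lower} holds for some $B$.
\end{lemma}

\begin{proof}
Let $g_0$ be the smallest positive value of $d(z)\Delta(z,a)$. Both $G$ and $\WH$ are homogeneous in the switching probabilities, so we may assume $G(\kappa)\leq g_0$. Choose $B$ with $\WH(\kappa)<B<G(\kappa)/\rho$. Let $G(\kappa')\geq G^*(B)$, so that $G(\kappa')\geq G(\kappa)$.

Suppose first that the switches of positive gain used by $\kappa'$ form a forest when directions are ignored. Their worst-case couplings can be glued into one joint law. Hence $\WH(\kappa')\geq G(\kappa')>\rho B$. This covers transitions with one destination per group, since the arm of least welfare on a cycle would have two destinations.

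It also covers a priority rule whose positive-gain switches all leave $z_0$. Any other priority rule moves a whole group with positive gain, and so has $\WH(\kappa')\geq g_0>\rho B$.
\end{proof}

Two features of the model make such examples hard to build. Gains must be differences of arm means, and all switches must share the same losses $\ell_j$. The next lemma supplies a network of switches that is compatible with both.

Order $V=\{0,1\}^n$ lexicographically and put $\xi(z)=\sum_i z_i4^{n-i}$. For $z<a$, call their longest common prefix the \emph{stem}, and call $\xi(a)-\xi(z)$ the \emph{span}. If the stem has length $i-1$, the span lies strictly between $\frac23 4^{n-i}$ and $\frac43 4^{n-i}$. Hence the span determines the length of the stem, and longer stems have smaller spans. For a function $F$ of two states and probability vectors $\nu,\nu'$, write $F(\nu,\nu')=\sum_{s,s'}F(s,s')\nu(s)\nu'(s')$.

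\begin{lemma}[Switching network]\label{lem:network}
Let $\mathcal S$ and $\Theta$ be finite sets of states and colours. Let $F_\theta:\mathcal S^2\to[0,1]$ and $g:\mathcal S\to\R$ satisfy
\begin{equation}\label{eq:meanfield}
\frac1{|\Theta|}\sum_\theta F_\theta(\nu,\nu)\leq\sum_s g(s)\nu(s)\qquad\text{for every probability vector }\nu.
\end{equation}
For every $\varepsilon>0$ there are $n$ and a random pair $\mathsf z<\mathsf a$ in $V=\{0,1\}^n$, with a colour $\theta$, such that:
\begin{enumerate}
\item[(i)] among pairs of positive probability, the stem determines the span;
\item[(ii)] $\theta$ is uniform on $\Theta$ and is a function of the length of the stem;
\item[(iii)] every assignment $s:V\to\mathcal S$ satisfies
\[
\E\,F_\theta(s(\mathsf z),s(\mathsf a))\leq\frac1{|V|}\sum_{z\in V}g(s(z))+\varepsilon .
\]
\end{enumerate}
\end{lemma}

Informally, no assignment of states does much better on this network than conditionally independent draws from a common distribution. The proof, in Appendix~\ref{app:lower}, nests hypercubes at many scales. Anticommuting signs make the two ends of a switch behave like independent draws from two blocks of arms. A martingale argument shows that, at most scales, the two blocks contain nearly the same mix of states.

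The last lemma makes the switches outside the network unattractive.

\begin{lemma}\label{lem:forbid}
Consider a problem without covariates, with finite supports and bounded losses. Let $\mathcal F$ be a set of unordered pairs of arms, and let $\varepsilon\in(0,1)$. There are a modified problem of the same kind and a number $\beta\in[1-\varepsilon,1]$ such that:
\begin{enumerate}
\item[(i)] all gains are multiplied by $\beta$;
\item[(ii)] for every old joint law there is a new one under which each switch has at least $\beta$ times its old expected harm, and each switch within a pair of $\mathcal F$ has expected harm at least its gain;
\item[(iii)] the worst-case harm of a transition that avoids $\mathcal F$ increases by at most $\varepsilon$.
\end{enumerate}
For rational data and step-function losses, the modification takes polynomial time.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
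\textbf{Step 1: states and colours.} Fix a large integer $N$. Write $[N]=\{1,\dots,N\}$ and $\sigma=1/\{2(m+1)N\}$. Every arm has \emph{high} states $(j,u)\in[m]\times[N]$ and \emph{low} states $v\in[N]$, each of probability $\sigma$. It also has a \emph{neutral} state of probability $1/2$.

The colours are the pairs $(j,p)\in[m]\times[N]$. Let $I_{j,p}(s,s')=1$ if $s$ is a high state $(j,u)$ and $s'$ is a low state $v$ with $u+v\leq p+1$. Let $I_{j,p}(s,s')=0$ otherwise. Matching $u$ with $v=p+1-u$ couples two arms so that $\E I_{j,p}=p\sigma$. Put $F_{j,p}=I_{j,p}/\{p(p+1)\}$.

Given a probability vector $\nu$, let $\nu^+_u=\sum_j\nu(j,u)$, and let $\nu^-_v$ be the mass of the low state $v$. Denote their totals by $\nu^+$ and $\nu^-$. Summing over $p\geq u+v-1$ gives
\[
\frac1{|\Theta|}\sum_\theta F_\theta(\nu,\nu)\leq\frac1{mN}\sum_{u,v}\frac{\nu^+_u\nu^-_v}{u+v-1}.
\]
Let $\tau=1/(1+\sqrt m)$, and suppose $\nu^+,\nu^->0$, as otherwise the sum is zero. By Jensen's inequality,
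\[
\tau\,(\nu^-/\tau)^{-1/2}+(1-\tau)\{\nu^+/(1-\tau)\}^{-1/2}\geq(\nu^++\nu^-)^{-1/2}\geq1 .
\]
So some $t\in[0,1]$ has $t^2\nu^-\leq\tau^3$ and $(1-t)^2\nu^+\leq(1-\tau)^3$. By Cauchy--Schwarz,
\[
\frac1{u+v-1}\leq\frac{t^2}{u-1/2}+\frac{(1-t)^2}{v-1/2}.
\]
Therefore \eqref{eq:meanfield} holds with
\[
g(j,u)=\frac{\tau^3}{mN(u-1/2)},\qquad g(v)=\frac{(1-\tau)^3}{mN(v-1/2)},\qquad g(\text{neutral})=0 .
\]

Apply Lemma~\ref{lem:network} with $\varepsilon=\sigma/N$. Take $V$ as the set of arms, and call the pairs of positive probability \emph{edges}. Note that $\tau^3+(1-\tau)^3/m=\tau^2$. Averaging (iii) shows that, under every joint law of the arms' states,
\begin{equation}\label{eq:joint}
\E\,F_\theta(s(\mathsf z),s(\mathsf a))\leq\frac\sigma N\Big(\tau^2\sum_{u=1}^N\frac1{u-1/2}+1\Big)=:A_N .
\end{equation}

\textbf{Step 2: gains.} List the spans of the edges as $\delta_1<\delta_2<\cdots$. By (ii), the edges of span $\delta_i$ share a colour $(j_i,p_i)$. Fix $M>2n$. For a prefix $b$, put $w(b)=M^i$ if the edges with stem $b$ have span $\delta_i$, and $w(b)=0$ if there are no such edges. This is well defined by (i). Let
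\[
f(z)=\sum_{k:\,z_k=1}w(z_1\cdots z_{k-1}).
\]
Longer stems have smaller spans, so an edge $(z,a)$ of span $\delta_i$ satisfies
\begin{equation}\label{eq:gain}
|f(a)-f(z)-M^i|\leq nM^{i-1}.
\end{equation}

\textbf{Step 3: outcomes and losses.} Let $C$ be a large constant. The outcome of arm $z$ is defined as follows.
\begin{itemize}
\item In the high state $(j,u)$, endpoint $j$ equals $C-3N\xi(z)-u$ and the others equal $0$.
\item In the low state $v$, all endpoints equal $-C-3N\xi(z)+v$.
\item In the neutral state, endpoint $1$ equals $2f(z)+12N^2\sigma\xi(z)$ and the others equal $0$.
\end{itemize}
Then $\E Y_1(z)=f(z)$ for every $C$. Define nondecreasing step functions
\[
\ell_j(t)=\Big(1+\frac nM\Big)\sum_{i:\,j_i=j}\frac{M^i}{p_i\sigma}\,\one\{t\geq2C+3N\delta_i-p_i-1\}.
\]

All steps lie above $2C$. For large $C$, endpoint $j$ can fall that far only from a high state $(j,u)$ to a low state $v$. On an edge of span $\delta_i$, this fall equals $2C+3N\delta_i-u-v$. It reaches step $i$ exactly when $I_{j_i,p_i}=1$, and it never reaches a later step. Bounding the earlier steps by their total height gives
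\begin{equation}\label{eq:harm}
\frac{M^i}{p_i\sigma}I_{j_i,p_i}\leq\frac{c(Y(z),Y(a))}{1+n/M}\leq\frac{M^i}{p_i\sigma}I_{j_i,p_i}+\frac{2M^{i-1}}\sigma .
\end{equation}
The two-arm coupling in Step~1 and \eqref{eq:gain} now give $H(z,a)\geq(1+n/M)M^i\geq\Delta(z,a)>0$ on every edge.

\textbf{Step 4: a diversified transition.} Take a uniform baseline. On an edge of span $\delta_i$, set
\[
\kappa(a\mid z)=\P\{(\mathsf z,\mathsf a)=(z,a)\}\,\frac{\sigma}{(p_i+1)M^i},
\]
and let everyone else stay. By \eqref{eq:joint}--\eqref{eq:harm},
\[
|V|\,G(\kappa)\geq\Big(1-\frac nM\Big)\frac\sigma N\sum_{p=1}^N\frac1{p+1},\qquad
|V|\,\WH(\kappa)\leq\Big(1+\frac nM\Big)\Big(A_N+\frac1M\Big).
\]
The sum here and the sum in $A_N$ both equal $\log N+O(1)$. Since $\rho<\tau^{-2}$, choosing first $N$ and then $M$ large gives $G(\kappa)>\rho\,\WH(\kappa)$.

Finally, apply Lemma~\ref{lem:forbid} to all pairs that are not edges, with $\varepsilon$ small enough to preserve this strict inequality. Now $H\geq\Delta$ holds on edges and on non-edges. It also holds on reversed edges, whose gains are negative. Lemma~\ref{lem:certificate} completes the proof.
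\end{proof}

\section{The complexity of exact optimization}\label{sec:hard}

One might hope to avoid the price of priority by solving \eqref{eq:opt} directly. In the next result there are no covariates. The input lists the baseline, finitely supported marginals, step-function losses and the budget, with rational numbers written in binary.

\begin{theorem}\label{thm:hard}
\emph{(i)} Computing $G^*(B)$ is NP-hard for $m=1$.

\emph{(ii)} Let the endpoints be binary, let harm be the number of endpoints that worsen, and let $m$ be part of the input. Then it is NP-hard to approximate $G^*(B)$ within any constant factor.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. By contrast, $\kappa_B$ can be computed in polynomial time from one ordinary transport problem for each ordered pair of arms.

\section{Discussion}\label{sec:disc}

The case for lexical priority does not depend on stochastic dominance or on a particular way of scoring harm. With one endpoint, a regulator who uses two-arm bounds and a priority list never exceeds the budget, and does at least as well as any policy whose worst-case harm is a quarter of that budget. No larger fraction can be promised in general. When several endpoints are added into one harm budget, the guarantee weakens in proportion to their number. If each endpoint has its own budget, \eqref{eq:sandwich} applies to each with the constant four.

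Several questions remain. The extremal examples use very many arms and steep losses, so the loss in a given application may be much smaller than the worst case. We have not determined $\rho_m$ exactly for fixed $m\geq2$, nor the best constant for subadditive losses. Like \citet{sfz}, we treat the marginals as known and the baseline as unconfounded. Our results concern the full Fr\'echet class, and a model that imposes positive dependence may exclude the couplings used here.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:coupling} for many endpoints}\label{app:upper}

We prove \eqref{eq:target} with $\rho=m/(1-6\eta)$. For $U\sim C_z$, define $2m$ uniform \emph{tail ranks} $r_{j+}=1-U_j$ and $r_{j-}=U_j$. Write $\bar k$ for the index opposite to $k$.

Let $n=\lceil\eta^4m\rceil\leq2\eta^4m$. Call $k$ \emph{leading} if $r_k$ is among the $n$ smallest tail ranks, with ties broken by index. Let $R$ be the $n$th smallest tail rank. Markov's inequality gives
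\[
C_z(R\leq t)\leq2mt/n\leq2t/\eta^4 .
\]
The distribution function $F_R$ of $R$ is continuous, so $W=F_R(R)$ is uniform. Put $L_k(t)=C_z(k\text{ leading},\ r_k\leq t)$. On the event that $k$ is leading, $L_k(r_k)$ is distributed according to Lebesgue measure on $(0,L_k(1))$. All these objects depend on the arm.

\emph{Construction.} All arms share one randomly chosen mode. Given the shared variables, they act independently.
\begin{enumerate}
\item With probability $\eta$, each arm draws from $C_z$.
\item With probability $\eta$, a shared $S$ is uniform on $(0,1)$. Each arm draws from the law with density $2W\one\{W<S\}/S^2$ with respect to $C_z$.
\item With probability $1-4\eta$, a shared index $k$ is uniform among the $2m$ indices, and a shared $T$ is uniform on $(0,1/2)$. With probability $\eta$ an arm is an \emph{anchor}, and draws from $C_z$ given $r_k=\eta T$. Otherwise it draws from $C_z$ given that $\bar k$ is leading and $L_{\bar k}(r_{\bar k})=\eta^2T/2$, provided that $\eta^2T/2<L_{\bar k}(1)$.
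\end{enumerate}
In all other cases the arm is left undrawn for now.

We bound the density, with respect to $C_z$, that each kind of draw contributes to the law of arm $z$. Mode~1 contributes $\eta$. Mode~2 contributes $\eta\int_W^1 2Ws^{-2}\,\mathrm ds\leq2\eta$. Anchors contribute
\[
\frac{1-4\eta}{m}\sum_k\one\{r_k<\eta/2\}\leq1-4\eta,
\]
because at most $m$ tail ranks are below $1/2$. The other draws in mode~3 contribute at most
\[
\frac{2}{m\eta^2}\sum_k\one\{\bar k\text{ leading}\}=\frac{2n}{m\eta^2}\leq4\eta^2\leq\eta .
\]
The total is at most $1$. Whenever the arm is undrawn, draw it from the normalized remainder of $C_z$. Its law is then exactly $C_z$.

\emph{Verification.} Fix $z\neq a$, $j$ and $p$. We bound the probability that $r_{j+}(z)+r_{j-}(a)<p$. If $p>\eta^3/4$, mode~1 contributes $\eta p^2/2\geq p/m$. So let $p\leq\eta^3/4$, and put $t=\eta p$.

Suppose that $L_{j+}(t)\geq t/2$ for arm $z$. Consider the event in mode~3 that $k=j-$, that $T<(1-\eta)p/\eta$, and that $a$ is an anchor while $z$ is not. On this event $r_{j-}(a)<(1-\eta)p$. Also $\eta^2T/2<t/2\leq L_{j+}(t)$, so $r_{j+}(z)<\eta p$. The event has probability
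\[
\frac{1-4\eta}m\cdot\frac{(1-\eta)p}\eta\cdot\eta(1-\eta)\geq\frac{(1-6\eta)p}{m}.
\]
The case where $L_{j-}(t)\geq t/2$ for arm $a$ is symmetric.

In the remaining case, consider the events
\[
E_z=\{r_{j+}(z)<t,\ j+\text{ not leading}\},\qquad E_a=\{r_{j-}(a)<t,\ j-\text{ not leading}\}.
\]
Each has probability at least $t/2$. On each, the corresponding arm has $R<t$, and hence $W\leq s_0:=2t/\eta^4\leq1/2$. Since $W$ is uniform, $\E(2W\one_E)\geq\P(E)^2$ for every event $E$. Thus in mode~2, given $S>s_0$, each event has probability at least $(t/2)^2/S^2$. It follows that
\[
\P(E_z\cap E_a)\geq\eta\int_{s_0}^{2s_0}\frac{(t/2)^4}{s^4}\,\mathrm ds\geq\frac{\eta t^4}{256s_0^3}=\frac{\eta^{14}p}{2^{11}}\geq\frac pm .
\]
On $E_z\cap E_a$ the two ranks sum to less than $2\eta p<p$. \qed

\subsection{Proofs of the results in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
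Fix an integer $R\geq64|\mathcal S|/\varepsilon^2$. Let $V_0$ contain only the empty string. We define $V_r=\{0,1\}^{D_r}\times V_{r-1}$ for $r=1,\dots,R$, and take $V=V_R$.

\textbf{Step 1: construction of stage $r$.} Regard $\Omega=V_{r-1}\times V_{r-1}$ as a vector space over $\mathbb F_2$. Let $\Omega^*$ be its set of nontrivial characters $\chi:\Omega\to\{\pm1\}$. Choose an integer $k$ with $2|\Omega||\mathcal S|^2/\sqrt k\leq\varepsilon/2$. Index the $D=D_r$ coordinates of the new cube by $\Theta\times[k]^{\Omega^*}$, in any order. The first entry of a coordinate is its colour.

If two coordinates $i<j$ differ only in the entry indexed by $\chi$, choose $\omega_{ij}\in\Omega$ with $\chi(\omega_{ij})=-1$. For all other $i<j$, put $\omega_{ij}=0$. For $q\in\{0,1\}^D$, define
\[
\omega_j(q)=\sum_{i<j}q_i\,\omega_{ij}\in\Omega .
\]

Draw a uniform prefix $b$ for the stages $R,\dots,r+1$, a uniform coordinate $j$, and a uniform $q$ with $q_j=0$. Let $q'=q\oplus e_j$ and $(w,w')=\omega_j(q)$. The pair of stage $r$ is
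\[
\mathsf z=(b,q,w),\qquad \mathsf a=(b,q',w'),
\]
and its colour is that of $j$. Its stem is $(b,q_1,\dots,q_{j-1})$. The stem determines $r$, $j$, $w$ and $w'$, and hence the span. The pair in the lemma comes from a uniformly chosen stage. Properties (i) and (ii) follow.

\textbf{Step 2: the suffixes behave like independent uniform strings.} Fix a stage and $\chi\in\Omega^*$. Define operators on functions on the cube by
\[
(A_j\psi)(q)=\chi(\omega_j(q))\,\psi(q\oplus e_j).
\]
Since $\omega_j(q)$ depends only on the coordinates before $j$, each $A_j$ is symmetric and $A_j^2=I$. Moreover, $A_iA_j=\chi(\omega_{ij})A_jA_i$ for $i<j$.

The coordinates of a given colour split into sets $J$ of size $k$, within which only the entry indexed by $\chi$ varies. The operators in such a set anticommute. So $A=\sum_{j\in J}A_j$ satisfies $A^2=kI$ and has norm $\sqrt k$. Let $\phi$ and $\psi$ take values in $[0,1]$, and let $\phi_l,\psi_l$ be their restrictions to strings with $l$ ones, extended by zero. Then
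\[
\Big|\sum_{j\in J}\sum_{q:\,q_j=0}\chi(\omega_j(q))\phi(q)\psi(q\oplus e_j)\Big|
=\Big|\sum_l\langle\phi_l,A\psi_{l+1}\rangle\Big|\leq\sqrt k\,\|\phi\|_2\|\psi\|_2\leq\sqrt k\,2^D .
\]
The sum on the left has $k2^{D-1}$ terms. Hence $|\E\{\chi(\omega_j(q))\phi(q)\psi(q')\mid\theta\}|\leq2/\sqrt k$. Expanding an indicator in characters, we obtain, for every $\omega\in\Omega$,
\begin{equation}\label{eq:fourier}
\Big|\E\big[\big(\one\{\omega_j(q)=\omega\}-|\Omega|^{-1}\big)\phi(q)\psi(q')\ \big|\ \theta\big]\Big|\leq2/\sqrt k .
\end{equation}

Now fix an assignment $s$. For any prefix $b$, let $\nu_b$ be the distribution of $s(z)$ for a uniform string $z$ beginning with $b$. Given $b$, $\omega=(w,w')$ and two states $s_1,s_2$, apply \eqref{eq:fourier} with
\[
\phi(q)=\one\{s(b,q,w)=s_1\},\qquad\psi(q')=\one\{s(b,q',w')=s_2\}.
\]
Multiply by $F_\theta(s_1,s_2)$ and sum over $\omega$, $s_1$ and $s_2$. By the choice of $k$, the pair of stage $r$ satisfies
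\begin{equation}\label{eq:blocks}
\E\,F_\theta(s(\mathsf z),s(\mathsf a))\leq\E\,F_\theta(\nu_{bq},\nu_{bq'})+\varepsilon/2 .
\end{equation}

\textbf{Step 3: the two blocks are alike at most stages.} Since $0\leq F_\theta\leq1$,
\[
F_\theta(\nu_{bq},\nu_{bq'})\leq F_\theta(\nu_b,\nu_b)+\|\nu_{bq}-\nu_b\|_1+\|\nu_{bq'}-\nu_b\|_1 .
\]
The colour is independent of $b$. By \eqref{eq:meanfield}, the first term has expectation at most $\bar g=|V|^{-1}\sum_zg(s(z))$. The laws of $q$ and $q'$ have density at most $2$ with respect to the uniform law. So the right side of \eqref{eq:blocks} is at most $\bar g+4\zeta_r+\varepsilon/2$, where $\zeta_r=\E\|\nu_{bq}-\nu_b\|_1$ for uniform $(b,q)$.

Reveal a uniform string of $V$ one stage at a time. The vectors $\nu_b$ form a martingale with Euclidean norm at most $1$. The expected squared norms of its increments therefore sum to at most $1$. By Cauchy--Schwarz,
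\[
\frac1R\sum_r\zeta_r\leq\sqrt{|\mathcal S|/R}\leq\varepsilon/8 .
\]
Averaging over the stages proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forbid}]
Number the pairs in $\mathcal F$ as $1,\dots,L$. Choose $C_0,W_0,A\geq1$ that bound, respectively, the absolute values of all endpoints, the function $c$, and all gains. For $i=1,\dots,L$, put
\[
C_i=3^iC_0,\qquad \varepsilon_i=\frac{\varepsilon}{2LW_{i-1}},\qquad W_i=W_{i-1}+\frac{2A}{\varepsilon_i}.
\]
Let $\beta=1-\sum_i\varepsilon_i$.

The new law of each arm is a mixture. Component $0$ is the old law and has weight $\beta$. Component $i\geq1$ has weight $\varepsilon_i$. In it all endpoints equal zero, except that the two arms of pair $i$ have $Y_1=\pm C_i$ with equal probabilities. Add $\sum_i(2A/\varepsilon_i)\one\{t\geq2C_i\}$ to $\ell_1(t)$. The new components have mean zero, which gives (i).

For (ii), put all arms in the same component. In component $0$, use the old joint law. In component $i$, give the arms of pair $i$ opposite signs. Each switch within that pair then has expected harm at least $(\varepsilon_i/2)(2A/\varepsilon_i)=A$.

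For (iii), take any new joint law, and extend it to include each arm's component. Consider a switch outside $\mathcal F$. If the larger of its two components is $i\geq1$, then endpoint $1$ falls by less than $2C_i$, so the harm is at most $W_{i-1}$. These cases contribute at most $\sum_i2\varepsilon_iW_{i-1}=\varepsilon$. If both components are $0$, no new step is reached. Replacing every outcome from a nonzero component by a fresh draw from the old marginal produces an old joint law. This bounds the remaining contribution by the old worst-case harm.

Finally, $W_i=(1+4AL/\varepsilon)^iW_0$, so all numbers have polynomially many bits.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:shape}}\label{app:shape}

Let the loss be subadditive. We shorten chains of switches, as in Step~2 of the leapfrogging lemma of \citet{sfz}. At each $x$, decompose the flow of $\kappa$ between distinct arms into cycles and into paths from arms with net outflow to arms with net inflow. Delete the cycles, and replace each path by a direct switch. Outflows do not increase, so this defines a transition $\kappa'$. It has the same gain as $\kappa$, and subadditivity gives $\WH(\kappa')\leq\WH(\kappa)$.

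In $\kappa'$ no arm both sends and receives. Give all senders a common rank $U$ and all receivers the rank $1-U$. Lemma~\ref{lem:ranks} then applies with $\rho=2$ to every switch in use. So $\PB(\kappa')\leq2\WH(\kappa)$, and Lemma~\ref{lem:knapsack} gives the bound.

Let the loss be convex. Then $\ell_1(y-y')$ is submodular, so the countermonotone coupling attains $H$ \citep{tchen}. Random reflection makes each pair countermonotone with probability $1/2$. Hence $\PB\leq2\WH$.

For sharpness, apply Lemma~\ref{lem:network} with one colour and the three states high, middle and low. Let $F$ be the indicator of (high, low). Let $g=1/4$ on high and low, and $g=0$ on middle. Condition \eqref{eq:meanfield} holds because $xy\leq(x+y)/4$ when $x,y\geq0$ and $x+y\leq1$.

Read the strings of $V$ as binary integers, and put $C=4|V|$. Let $Y(z)$ be uniform on $\{C-z,\,3z,\,-C-z\}$, and let $\ell_1(t)=(t-2C)_+$. For $z<a$, the harm equals $a-z$ when $z$ is high and $a$ is low, and equals $0$ otherwise. Thus $H(z,a)=\Delta(z,a)=(a-z)/3$. Take a uniform baseline and set $\kappa(a\mid z)=\P\{(\mathsf z,\mathsf a)=(z,a)\}/(a-z)$ for $z<a$. Then $|V|G(\kappa)=1/3$ and $|V|\WH(\kappa)\leq1/6+\varepsilon$. Lemma~\ref{lem:certificate} completes the proof. \qed

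\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\emph{Part (i).} A graph has fractional chromatic number $\chi_f\leq k$ exactly when there are events $E_v$ of probability $1/k$, one for each vertex, that are disjoint for adjacent vertices. It is NP-hard to approximate $\chi_f$ within any constant factor \citep{lund}. By trying all integers $k\geq3$ up to the number of vertices, it suffices to distinguish $\chi_f\leq k$ from $\chi_f>2k$.

An arm of \emph{level} $f\in\{0,1,2\}$ has the high outcome $10-f$ and the low outcome $-10-f$, each with probability $1/k$. Otherwise its outcome is $3f/(k-2)$, so its mean is $f/k$. Let $\ell_1(t)=\one\{t\geq21\}+\one\{t\geq22\}$. A switch from level $f$ to level $f'>f$ has gain $(f'-f)/k$ and expected harm
\[
(f'-f)\,\P(\text{origin high, destination low}).
\]

For each vertex $v$, create arms $s_v$ of level $0$ and $t_v$ of level $2$. For each edge $vw$ with $v<w$, create an arm $b_{vw}$ of level $1$. Call the switches
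\[
s_v\to t_v,\qquad s_v\to b_{vw},\qquad b_{vw}\to t_w
\]
\emph{allowed}. Let there be $K$ arms and $T$ allowed switches. Use a uniform baseline, and put
\[
\pi_0=K^{-2},\qquad B=\pi_0(T-1/4)/k,\qquad\varepsilon=\pi_0/(8kT).
\]
Apply Lemma~\ref{lem:forbid}, with this $\varepsilon$, to all pairs that carry no allowed switch.

Suppose $\chi_f\leq k$. In the unmodified problem, make $s_v$ high and $t_v$ low on $E_v$. Make $b_{vw}$ low on $E_v$ and high on $E_w$. Every allowed switch then has expected harm equal to its gain. By Lemma~\ref{lem:forbid}(ii), the modified problem has $\WH\geq G$ for all transitions. So $G^*(B)\leq B$.

Suppose $\chi_f>2k$, and take any joint law in the unmodified problem. Let $D$ be the sum, over allowed switches, of $1/k-\P(\text{origin high, destination low})$. Let $E_v$ be the event that $s_v$ is high, $t_v$ is low, every $b_{vw}$ is low and every $b_{uv}$ is high. These events are disjoint for adjacent vertices, and a union bound gives $\P(E_v)\geq1/k-D$. Hence $D>1/(2k)$.

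Put flow $\pi_0/(f'-f)$ on each allowed switch. This transition has gain $\pi_0T/k$ and worst-case harm at most $\pi_0(T-1/2)/k$. After the modification, its worst-case harm is at most $B$ and its gain exceeds $B$. So $G^*(B)>B$.

\medskip
\emph{Part (ii).} For some $\delta>0$, it is NP-hard to distinguish $3$-colourable graphs from graphs in which every $3$-colouring leaves at least a fraction $\delta$ of the edges monochromatic \citep{petrank}. Consider the following game. One player receives a random edge and answers with distinct colours for its two ends. The other receives one of those ends at random and answers with a colour. They win if their answers agree. The value of the game is $1$ in the first case and at most $1-\delta/2$ in the second. Fix $\varepsilon\in(0,1)$. By the parallel repetition theorem \citep{raz}, a number of repetitions depending only on $\delta$ and $\varepsilon$ lowers the second value to at most $\varepsilon$.

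Create an arm $z$ for each question to the first player in the repeated game, and an arm $a$ for each question to the second. The baseline is uniform on the arms $z$. The outcome of each arm is a function of a uniformly random answer to its question, as follows.
\begin{itemize}
\item For each pair $(z,a)$ that can be asked together and each answer $b$ to $a$, there is one endpoint. Under $z$, it equals $1$ exactly when the answer agrees with $b$. Under $a$, it equals $0$ exactly when the answer is $b$.
\item For each other pair $(z,a)$ there is one endpoint, equal to $1$ under $z$ and $0$ under $a$.
\item There is one further endpoint $Y_1$. All values not specified above, including those of $Y_1$, equal $0$ under arms of the first kind and $1$ under arms of the second.
\end{itemize}
Each switch $z\to a$ has gain $1$. Its harm is the indicator of a win if $z$ and $a$ can be asked together, and is $1$ otherwise. Switches among arms of the first kind have gain $0$.

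If the graph is $3$-colourable, apply an independent uniform permutation to a proper colouring in each repetition. All answers are then uniform, and every switch $z\to a$ has harm $1$. Hence $G^*(\varepsilon)\leq\varepsilon$. In the other case, use the distribution of question pairs as the flow. Its gain is $1$. Every joint law corresponds to a randomized strategy, so its worst-case harm is at most $\varepsilon$. Hence $G^*(\varepsilon)=1$. \qed

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2007)]{alon}
N.~Alon, B.~Bollob\'as, A.~Gy\'arf\'as, J.~Lehel and A.~Scott. Maximum directed cuts in acyclic digraphs. \emph{Journal of Graph Theory}, 2007.

\bibitem[Altschuler and Boix-Adser\`a(2021)]{altschuler}
J.~M. Altschuler and E.~Boix-Adser\`a. Hardness results for multimarginal optimal transport problems. \emph{Discrete Optimization}, 2021.

\bibitem[Angel and Spinka(2019)]{angel}
O.~Angel and Y.~Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

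\bibitem[Ben-Michael et~al.(2024)]{benmichael}
E.~Ben-Michael, K.~Imai and Z.~Jiang. Policy learning with asymmetric counterfactual utilities. \emph{Journal of the American Statistical Association}, 2024.

\bibitem[Delage et~al.(2019)]{delage}
E.~Delage, D.~Kuhn and W.~Wiesemann. ``Dice''-sion-making under uncertainty: when can a random decision reduce risk? \emph{Management Science}, 2019.

\bibitem[Gao et~al.(2024)]{gao}
Z.~Gao, S.~Ge and J.~Qian. Bridging multiple worlds: multi-marginal optimal transport for causal partial-identification problem. arXiv:2406.07868, 2024.

\bibitem[Huang(2019)]{huang}
H.~Huang. Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. \emph{Annals of Mathematics}, 2019.

\bibitem[Jin and Egami(2026)]{jin}
Y.~Jin and N.~Egami. Conformal policy learning with distribution-free safety guarantees. arXiv:2609.17296, 2026.

\bibitem[Kallus(2022)]{kallus}
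N.~Kallus. What's the harm? Sharp bounds on the fraction negatively affected by treatment. \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem[Li and Anantharam(2019)]{li}
C.~T. Li and V.~Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.

\bibitem[Lund and Yannakakis(1994)]{lund}
C.~Lund and M.~Yannakakis. On the hardness of approximating minimization problems. \emph{Journal of the ACM}, 1994.

\bibitem[Makarov(1982)]{makarov}
G.~D. Makarov. Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. \emph{Theory of Probability and Its Applications}, 1982.

\bibitem[Mueller and Pearl(2023)]{mueller}
S.~Mueller and J.~Pearl. Personalized decision making: a conceptual introduction. \emph{Journal of Causal Inference}, 2023.

\bibitem[Petrank(1994)]{petrank}
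E.~Petrank. The hardness of approximation: gap location. \emph{Computational Complexity}, 1994.

\bibitem[Raz(1998)]{raz}
R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 1998.

\bibitem[R\"uschendorf(1982)]{ruschendorf}
L.~R\"uschendorf. Random variables with maximum sums. \emph{Advances in Applied Probability}, 1982.

\bibitem[Scauda et~al.(2026)]{sfz}
M.~Scauda, T.~Freidling and Q.~Zhao. Counterfactual optimization of policy interventions: lexical ordering and leapfrogging. arXiv:2608.20505, 2026.

\bibitem[Sinha and Zoltners(1979)]{sinha}
P.~Sinha and A.~A. Zoltners. The multiple-choice knapsack problem. \emph{Operations Research}, 1979.

\bibitem[Sverdrup et~al.(2025)]{sverdrup}
E.~Sverdrup, H.~Wu, S.~Athey and S.~Wager. Qini curves for multi-armed treatment rules. \emph{Journal of Computational and Graphical Statistics}, 2025.

\bibitem[Tchen(1980)]{tchen}
A.~H. Tchen. Inequalities for distributions with given marginals. \emph{Annals of Probability}, 1980.

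\end{thebibliography}
\end{document}
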